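\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Exact Interferometric Inversion by Generalized Wirtinger Flow:\\
A Short Proof and Two Necessary Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interferometric inversion asks for a signal when only cross-correlations of its linear measurements are known.
Yonel and Yazici \cite{YY} state that Generalized Wirtinger Flow (GWF) solves this problem at a geometric rate if the lifted forward model has restricted isometry constant $\delta\le 0.214$ over rank-1, positive semi-definite matrices.
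We show that the statement is false as printed: at $\delta=0.2$ the data need not determine the signal, and for small $\delta$ the stated curvature constant is too large.
We then give a short proof of the corrected theorem.
Under the spectral norm hypothesis that the original argument actually uses, we retain the threshold $0.214$, the initialization radius and the Lipschitz constant, and lose at most an unavoidable factor of two in the curvature.
The proof consists of one eigenvector estimate and one difference of squares.
With one more lemma, it also gives exact recovery under the restricted isometry hypothesis alone for $\delta\le 0.16$.
\end{abstract}

\section{Introduction}

In \emph{interferometric inversion}, an unknown signal is observed by two sensing processes, and only the correlations of their outputs are kept.
If $a_m,b_m\in\C^N$ are the sampling vectors of the two processes and $x\in\C^N\setminus\{0\}$ is the ground truth, the data are
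\begin{equation}\label{eq:data}
d_m=a_m^Hxx^Hb_m,\qquad m=1,\dots,M.
\end{equation}
The task is to find $x$ up to a global phase.
Such data occur in passive radar and other forms of wave-based imaging, and the case $a_m=b_m$ is phase retrieval.

Wirtinger Flow \cite{CLS} solves phase retrieval by gradient descent from a spectral estimate.
Yonel and Yazici \cite{YY} adapted it to \eqref{eq:data} under the name Generalized Wirtinger Flow (GWF).
Their main theorem derives an accurate initialization, a regularity condition and geometric convergence from a single hypothesis, the restricted isometry property (RIP) over rank-1, positive semi-definite (PSD) matrices.

This paper gives a simpler route to these three conclusions.
We do not prove the theorem verbatim, because it has counterexamples.
Two changes are needed.
\emph{i}) The proof in \cite{YY} treats the RIP as equivalent to a spectral norm bound, which is in fact stronger. One must either assume that bound or lower the threshold from $0.214$ to below $0.2$. We treat both options.
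\emph{ii}) The curvature constant must be reduced. Under the spectral norm bound, halving it is sufficient, and no larger fixed fraction works.

The simplification comes from writing the inner product of the gradient and the error as a difference of two squared norms.
One involves a rank-1 matrix, and the other a Hermitian matrix with at most one eigenvalue of each sign.
Diagonalizing the latter reduces the regularity condition to an estimate for a pair of orthogonal vectors.

Section \ref{sec:prior} sets up the problem and reviews earlier proofs, and Section \ref{sec:alg} recalls the algorithm.
Section \ref{sec:theory} states the results, which are proved in Section \ref{sec:proofs}.
Section \ref{sec:conc} says what is left open, and Appendix \ref{sec:app} proves our two lemmas.
The proofs use only elementary linear algebra and rely on no cited result.

\section{Problem Formulation and Prior Art}\label{sec:prior}

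\subsection{The Objective Function}

Throughout, $\langle p,q\rangle=\mathrm{Re}(p^Hq)$ is the \emph{real} inner product, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
We take $N\ge2$.\footnote{For $N=1$ the proof of Theorem \ref{thm:main} applies with $\theta=0$, and no orthogonal pairs occur.}
The normalized lifted forward model and the objective function are
\[
\F(X)=\frac1{\sqrt M}\big(a_m^HXb_m\big)_{m=1}^M,
\qquad
\J(z)=\frac12\|\F(zz^H-xx^H)\|^2 .
\]
Let $x_z$ be a point of the solution set $\{\mathrm e^{\mathrm i\phi}x:\phi\in\mathbb R\}$ nearest to $z$, so that $x_z^Hz\ge0$. Put
\[
\dist(z,x)=\|z-x_z\|,\qquad E(\epsilon)=\{z:\dist(z,x)\le\epsilon\|x\|\}.
\]
Our $a_m,b_m,x,\delta$ are the $\mathbf L_i^m,\mathbf L_j^m,\boldsymbol\rho_t,\delta_1$ of \cite{YY}.

\subsection{Earlier Proofs of Exact Recovery}

The regularity condition, and the contraction argument that uses it, are due to Cand\`es, Li and Soltanolkotabi \cite{CLS}.
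Tu et al.\ \cite{Tu} verify the condition for rank-$r$ matrix sensing by comparing the gradient with that of an ideal objective. They assume the RIP over rank-$6r$ matrices with constant $1/10$.
The proof in \cite{YY} uses nine lemmas. It passes through a projection onto the PSD cone, a comparison of lifted and unlifted distances, a local rank-2 RIP and restricted strong convexity.
The later paper \cite{YY2} follows a similar plan for phase retrieval.

The most direct comparable argument we know is that of Huang, Gupta and Dokmani\'c \cite{HGD}, for full-rank random measurement matrices.
They expand the inner product of the gradient and the error into six terms, and estimate each by a spectral norm bound valid for all rank-1 matrices.
In our normalization, their curvature on $E(\epsilon)$ is $1-\epsilon-\delta(1+\epsilon)(2+\epsilon)$.
At the radius used in \cite{YY}, this is already negative for $\delta=0.16$.

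Our ingredients have the following precedents.
A square is completed in the local curvature proof of \cite{CLS}, and Ge, Jin and Zheng \cite[Lemma 7]{GJZ} use a related difference of squares for the Hessian.
McRae \cite{McRae} studies the optimization landscape through lower isometry bounds on differences of PSD matrices.
Reduction to orthogonal pairs is familiar from stable phase retrieval \cite{FOPT}, and our eigenvector estimate is a residual bound of Davis--Kahan type \cite{DK}.
The counterexamples build on the conjugation ambiguity of real sampling vectors (see, e.g., \cite{McRae}) and on the standard identity for projective 2-designs (see, e.g., \cite{GKK}).

\section{Generalized Wirtinger Flow in the Lifted Domain}\label{sec:alg}

For a Hermitian matrix $X$, let $\G(X)$ be the Hermitian part of $\F^H\F(X)$. Thus
\begin{equation}\label{eq:G}
\tr(\G(X)W)=\langle\F(X),\F(W)\rangle\qquad\text{for all Hermitian }W.
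\end{equation}

\subsection{The Spectral Initialization}

The spectral matrix is
\[
\hat X=\frac1{2M}\sum_{m=1}^M\big(d_m\,a_mb_m^H+\overline{d_m}\,b_ma_m^H\big)=\G(xx^H).
\]
With $\lambda$ its largest eigenvalue and $v$ a corresponding unit eigenvector, GWF starts at $z_0=\sqrt\lambda\,v$.

\subsection{The Iterations}

The updates use the Wirtinger gradient:
\[
z_{k+1}=z_k-\mu\nabla\J(z_k),\qquad \nabla\J(z)=\G(zz^H-xx^H)\,z .
\]
Write $p\circ y=py^H+yp^H$. By \eqref{eq:G}, for every $y\in\C^N$,
\begin{equation}\label{eq:grad}
\langle\nabla\J(z),y\rangle=\tfrac12\big\langle\F(zz^H-xx^H),\F(z\circ y)\big\rangle,
\qquad
zz^H-xx^H=\tfrac{z+x}2\circ(z-x).
\end{equation}

\section{Theory of Exact Recovery via GWF}\label{sec:theory}

\subsection{The Conditions and the Printed Statement}

Let $0\le\delta<1/2$. We distinguish two hypotheses on the forward model.

\begin{condition}[RIP over rank-1, PSD matrices]\label{con:R}
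For all $z\in\C^N$,
\[
(1-\delta)\|z\|^4\le\|\F(zz^H)\|^2\le(1+\delta)\|z\|^4 .
\]
\end{condition}

\begin{condition}[Spectral norm bound]\label{con:S}
For all $z\in\C^N$,
\[
\|\G(zz^H)-zz^H\|\le\delta\|z\|^2 .
\]
\end{condition}

Evaluating the quadratic form of $\G(zz^H)-zz^H$ at $z$ shows that Condition \ref{con:S} implies Condition \ref{con:R}.
Condition \ref{con:S} is the Hermitian part of the bound in \cite[Lemma 4.2]{YY}, on which the original proof is built.

With $\kappa=\delta/(1-\delta)$, the constants of \cite{YY} are
\begin{align*}
\epsilon^2&=(2+\delta)\big(1-\sqrt{1-\kappa}\big)+\frac{\delta^2}8,
& c&=(1+\delta)(1+\epsilon)(2+\epsilon),\\
\delta_2&=\frac{\sqrt2\,(2+\epsilon)\,\delta}{\sqrt{(1-\epsilon)(2-\epsilon)}},
& h&=(1-\delta_2)(1-\epsilon)(2-\epsilon),
\end{align*}
the last two being defined when $\epsilon<1$.
The radius $\epsilon$ increases with $\delta$. It is below $0.5$ at $\delta=0.16$ and below $0.58$ at $\delta=0.214$.

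The three conclusions at issue are the initialization bound, the regularity condition and geometric convergence:
\begin{align}
\dist^2(z_0,x)&\le\epsilon^2\|x\|^2,\label{eq:init}\\
\langle\nabla\J(z),z-x_z\rangle&\ge\frac1\alpha\dist^2(z,x)+\frac1\beta\|\nabla\J(z)\|^2
&&\text{for all }z\in E(\epsilon),\label{eq:reg}\\
\dist^2(z_k,x)&\le\epsilon^2\Big(1-\frac{2\mu}\alpha\Big)^k\|x\|^2
&&\text{for }0<\mu\le2/\beta,\ k\ge0.\label{eq:conv}
\end{align}
The printed statement \cite[Theorem 4.1]{YY} asserts them under Condition \ref{con:R} with $\delta\le0.214$, for all $\alpha,\beta>0$ such that $1/(\alpha\|x\|^2)+c^2\|x\|^2/\beta\le h$.

\subsection{Sufficient Conditions for Exact Recovery}

\begin{theorem}[Exact recovery by GWF]\label{thm:main}
Assume one of the following, and define $\ell$ accordingly:
\begin{enumerate}
\item[(a)] Condition \ref{con:S} holds with $\delta\le0.214$, and $\ell=1-2\delta$;
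\item[(b)] Condition \ref{con:R} holds with $\delta\le0.16$, and $\ell=(1-5\delta)/2$.
\end{enumerate}
Then $\eta:=\ell-\frac18(9\ell+1+\delta)\epsilon^2$ is positive, and $\eta\ge h/2$ in case (a).
For every $x\ne0$, the conclusions \eqref{eq:init}, \eqref{eq:reg} and \eqref{eq:conv} hold for all $\alpha,\beta>0$ with
\begin{equation}\label{eq:ab}
\frac1{\alpha\|x\|^2}+\frac{c^2\|x\|^2}\beta\le\eta ,
\end{equation}
and all such $\alpha,\beta$ satisfy $\alpha\beta>4$.
Under Condition \ref{con:S}, the bound \eqref{eq:init} holds for every $\delta<1/2$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf1}.
\end{proof}

\subsection{Necessity of the Corrections}

\begin{theorem}[Counterexamples to the printed statement]\label{thm:false}
\leavevmode
\begin{enumerate}
\item[(i)] There is a model satisfying Condition \ref{con:R} with $\delta=1/5$ whose data do not determine the signal up to phase.
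For all $\alpha,\beta>0$ with $\alpha\beta>4$, each of \eqref{eq:init}, \eqref{eq:reg} and \eqref{eq:conv} fails in this model for some unit signal.
The same holds for a model with $\delta<0.204$ in which every pair $a_m,b_m$ is linearly independent.
In contrast, Condition \ref{con:R} with $\delta<1/5$ implies that the data determine the signal up to phase.
\item[(ii)] For every $\delta\in(0,0.214]$, there is a model satisfying Condition \ref{con:S} in which \eqref{eq:reg} forces $1/(\alpha\|x\|^2)\le1-\delta$.
There is also a model satisfying Condition \ref{con:R} in which \eqref{eq:reg} forces $1/(\alpha\|x\|^2)\le(1-\delta)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pf2}.
\end{proof}

\begin{remark}
The two theorems compare with the printed statement as follows.
\begin{enumerate}
\item For $\delta\le0.204$ we have $\delta_2<0.93$, so $h>0$ and the printed statement is not vacuous for the models in (i). No algorithm recovers all signals in these models.
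\item As $\delta\to0$ we have $h\to2$. By (ii), the fraction $1/2$ in $\eta\ge h/2$ cannot be increased. Moreover $\eta$ tends to $1$ in case (a) and to $1/2$ in case (b), and both limits are optimal.
\item Near the threshold, case (a) improves on the printed constant. At $\delta=0.214$ we have $\eta>0.3$, while $|h|<0.01$.
\item The discrepancies come from two steps in \cite{YY}. The proof of Lemma 4.2 there takes a Hermitian square root of $\F^H\F-I$, which need not be PSD. Lemma 5.7 there infers a lower bound for the left side of \eqref{eq:reg} from a lower bound for $\J$. This inference is not valid in general, and it omits the factor of two between the real and Wirtinger gradients.
\end{enumerate}
\end{remark}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:false}}\label{sec:proofs}

We state the two lemmas first and then derive the theorems. Case (a) of Theorem \ref{thm:main} needs only the first lemma.

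\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf1}

All assertions are invariant under the scaling $(x,z,\alpha,\beta,\mu)\mapsto(sx,sz,\alpha/s^2,\beta s^2,\mu/s^2)$ with $s>0$, so let $\|x\|=1$.
Define $\theta\in[0,\pi/2]$ by $\cos\theta=|x^Hv|$.

\begin{lemma}\label{lem:iso}
Assume Condition \ref{con:R}, and let $\gamma\ge0$ satisfy $\langle\F(uu^H),\F(ww^H)\rangle\le\gamma$ for all orthonormal $u,w$. Then, for all $p,y\in\C^N$,
\[
(1-\delta-\gamma)\|p\circ y\|_F^2\le\|\F(p\circ y)\|^2\le4(1+\delta)\|p\|^2\|y\|^2 .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:iso}.
\end{proof}

\begin{lemma}\label{lem:plane}
Assume Condition \ref{con:R} with $\delta<1/5$. Then
\begin{enumerate}
\item[(i)] Lemma \ref{lem:iso} applies with $\gamma=(1+3\delta)/2$;
\item[(ii)] $\cos2\theta>0$ and $\sin2\theta\le4\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:plane}.
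\end{proof}

In case (a) we may take $\gamma=\delta$, because $\langle\F(uu^H),\F(ww^H)\rangle=w^H(\G(uu^H)-uu^H)w$ for orthonormal $u,w$.
In both cases, therefore, the lower constant in Lemma \ref{lem:iso} is $\ell$.

\subsubsection{Accuracy of the Spectral Initialization}

By \eqref{eq:G} and the Cauchy--Schwarz inequality,
\[
1-\delta\le x^H\hat Xx\le\lambda=\langle\F(xx^H),\F(vv^H)\rangle\le1+\delta .
\]
We claim that
\begin{equation}\label{eq:angle}
\sin^2\theta\le\kappa-\delta\kappa/4 .
\end{equation}
Under Condition \ref{con:S}, put $t=1-\lambda$, so that $|t|\le\delta<1/2$. Then
\[
\delta^2\ge\|(\hat X-xx^H)v\|^2=\|\lambda v-(x^Hv)x\|^2=t^2+(1-2t)\sin^2\theta .
\]
Since $(\delta-t)(\delta+t)\le(\frac12-t)\,2\delta$, this gives $\sin^2\theta\le\delta=\kappa-\delta\kappa$.
In case (b) we have $\kappa\le4/21$, so Lemma \ref{lem:plane} gives $\sin2\theta\le4/5$ and $\cos^2\theta\ge4/5$. Hence
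\[
\sin^2\theta=\frac{\sin^22\theta}{4\cos^2\theta}\le5\kappa^2\le\kappa-\frac{\kappa^2}4\le\kappa-\frac{\delta\kappa}4 .
\]

From \eqref{eq:angle} and $\cos\theta+\sqrt{1-\kappa}\le2$ we get $\cos\theta\ge\sqrt{1-\kappa}+\delta\kappa/8$.
Also $(1-\sqrt\lambda)^2\le\delta^2/(4\sqrt\lambda)\le\delta\kappa/4$. Therefore
\begin{align*}
\dist^2(z_0,x)&=(1+\lambda)(1-\cos\theta)+(1-\sqrt\lambda)^2\cos\theta\\
&\le(2+\delta)\Big(1-\sqrt{1-\kappa}-\frac{\delta\kappa}8\Big)+\frac{\delta\kappa}4\le\epsilon^2 ,
\end{align*}
which is \eqref{eq:init}.

\subsubsection{Proof of the Regularity Condition}

Let $z\in E(\epsilon)$, and replace $x$ by $x_z$.
Put $e=z-x$, $r=\|e\|\le\epsilon$ and $s=x^He$, which is real.
For $W=(x+\frac34e)\circ e$ we have
\[
zz^H-xx^H=W-\tfrac12ee^H,\qquad z\circ e=W+\tfrac12ee^H .
\]
So \eqref{eq:grad} with $y=e$ is a difference of squares:
\begin{equation}\label{eq:squares}
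\langle\nabla\J(z),e\rangle=\tfrac12\|\F(W)\|^2-\tfrac18\|\F(ee^H)\|^2 .
\end{equation}
Furthermore,
\[
\tfrac12\|W\|_F^2=\|x+\tfrac34e\|^2r^2+(s+\tfrac34r^2)^2=r^2-\tfrac98r^4+(s+\tfrac32r^2)^2 .
\]
We apply Lemma \ref{lem:iso} to the first term of \eqref{eq:squares} and Condition \ref{con:R} to the second:
\begin{equation}\label{eq:curv}
\langle\nabla\J(z),e\rangle\ge\ell\big(r^2-\tfrac98r^4\big)-\tfrac18(1+\delta)r^4\ge\eta r^2 .
\end{equation}
Next, we apply the upper bound of Lemma \ref{lem:iso} to both factors in \eqref{eq:grad} and maximize over unit $y$:
\begin{equation}\label{eq:lip}
\|\nabla\J(z)\|\le(1+\delta)\,\|z+x\|\,\|z\|\,r\le cr .
\end{equation}
By \eqref{eq:lip} and \eqref{eq:ab}, the right side of \eqref{eq:reg} is at most $\eta r^2$. Thus \eqref{eq:curv} proves \eqref{eq:reg}.

\subsubsection{Convergence and the Constants}

The inequality of arithmetic and geometric means gives $2c/\sqrt{\alpha\beta}\le\eta\le1<c$, so $\alpha\beta>4$.
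As in \cite[Lemma 7.10]{CLS}, for $z\in E(\epsilon)$ and $0<\mu\le2/\beta$, \eqref{eq:reg} yields
\[
\|z-\mu\nabla\J(z)-x_z\|^2\le\Big(1-\frac{2\mu}\alpha\Big)r^2-\mu\Big(\frac2\beta-\mu\Big)\|\nabla\J(z)\|^2\le\Big(1-\frac{2\mu}\alpha\Big)r^2 .
\]
The iterates therefore stay in $E(\epsilon)$, and \eqref{eq:conv} follows from \eqref{eq:init} by induction.

In case (a) we have $1+\delta\le3\ell$ and $\epsilon\le2/3$, so $\eta\ge\ell(1-\frac32\epsilon^2)\ge\ell(1-\epsilon)>0$.
Since $\delta_2\ge2\delta$, we also have $h\le2\ell(1-\epsilon)\le2\eta$.
In case (b) we have $1+\delta\le15\ell$ and $\epsilon\le1/2$, so $\eta\ge\ell(1-3\epsilon^2)\ge\ell/4>0$. \qed

\subsection{Proof of Theorem \ref{thm:false}}\label{sec:pf2}

\subsubsection{The Threshold}

Let $N=2$, $M=3$, $\omega=\mathrm e^{2\pi\mathrm i/3}$, $\nu>0$ and $K=8/(1+8\nu^2+\nu^4)$. Take
\[
a_m=K^{1/4}(1,\ \nu\omega^m)^T,\qquad b_m=K^{1/4}(\nu,\ \omega^m)^T .
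\]
For $z\in\C^2$ with entries $z_1,z_2$,
\begin{equation}\label{eq:ex}
a_m^Hzz^Hb_m=\sqrt K\,\big(\nu\|z\|^2+\omega^mz_1\overline{z_2}+\nu^2\omega^{-m}\overline{z_1}z_2\big).
\end{equation}
The sequences $1,\omega^m,\omega^{-m}$ are orthogonal. For unit $z$ it follows that
\[
\|\F(zz^H)\|^2=K\big(\nu^2+(1+\nu^4)|z_1z_2|^2\big),\qquad 0\le|z_1z_2|^2\le\tfrac14 .
\]
These values fill the interval $[1-\delta,1+\delta]$ with $\delta=(1+\nu^4)/(1+8\nu^2+\nu^4)$.
For $\nu=1$ we get $\delta=1/5$.
For $\nu=0.9$ we get $\delta=1.6561/8.1361<0.204$, and $a_m,b_m$ are linearly independent.

By \eqref{eq:ex}, the unit signals $x=(\cos\phi,\sin\phi)^T$ and $x'=(\sin\phi,\cos\phi)^T$, with $0<\phi<\pi/4$, have the same data and hence the same GWF iterates.
Their distance is $\sqrt{2-2\sin2\phi}>0$, so \eqref{eq:conv} cannot hold for both.
For small $\phi$ this distance exceeds $2\epsilon$, so \eqref{eq:init} cannot hold for both.
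For $\phi$ near $\pi/4$, the point $x'$ lies in the neighborhood $E(\epsilon)$ of $x$ and $\nabla\J(x')=0$, so \eqref{eq:reg} fails.

If instead $\delta<1/5$, Lemmas \ref{lem:iso} and \ref{lem:plane} give
\[
\|\F(zz^H-xx^H)\|^2\ge\tfrac12(1-5\delta)\|zz^H-xx^H\|_F^2 ,
\]
so the data determine $xx^H$.

\subsubsection{The Curvature Constant}

For the first model, let $(a_m,b_m)$ run through all $N^2$ pairs of standard basis vectors.
After a common rescaling, $\G(X)=(1-\delta)X$, so Condition \ref{con:S} holds.

For the second, let $N=2$, and let $a_m=b_m$ run through the six vectors
\[
(1,0)^T,\quad(0,1)^T,\quad(1,\pm1)^T/\sqrt2,\quad(1,\pm\mathrm i)^T/\sqrt2 .
\]
For Hermitian $X$,
\[
\sum_m(a_m^HXa_m)^2=X_{11}^2+X_{22}^2+2|X_{12}|^2+(\tr X)^2=\|X\|_F^2+(\tr X)^2 .
\]
After a common rescaling, $\|\F(X)\|^2=\frac12(1-\delta)(\|X\|_F^2+(\tr X)^2)$, so Condition \ref{con:R} holds.

Now let $x,w$ be orthonormal and $z=x+tw$ with $t>0$. Then $x_z=x$ and $\dist(z,x)=t$. By \eqref{eq:grad},
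\[
\langle\nabla\J(z),z-x\rangle=\tfrac12t^2\|\F(x\circ w)\|^2+O(t^3).
\]
Letting $t\to0$ in \eqref{eq:reg} forces $1/\alpha\le\frac12\|\F(x\circ w)\|^2$.
Since $\|x\circ w\|_F^2=2$ and $\tr(x\circ w)=0$, this bound equals $1-\delta$ in the first model and $(1-\delta)/2$ in the second. \qed

\section{Conclusion}\label{sec:conc}

The recovery guarantee for GWF follows from an eigenvector estimate and the identity \eqref{eq:squares}.
Under the spectral norm bound, it holds with the constants of \cite{YY} once the curvature is halved.
Under the RIP over rank-1, PSD matrices alone, it holds with a smaller curvature for $\delta\le0.16$, and it fails at $\delta=1/5$, the exact threshold for identifiability.
We do not know whether this RIP alone guarantees convergence of GWF for $0.16<\delta<1/5$.
We have not addressed the separate result of \cite{YY} on Gaussian sampling vectors.

\appendix
\section{Lemmas for Theorem \ref{thm:main}}\label{sec:app}

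\subsection{Proof of Lemma \ref{lem:iso}}\label{app:iso}

By homogeneity, let $\|p\|=\|y\|=1$. We have
\[
p\circ y=\tfrac12(p+y)(p+y)^H-\tfrac12(p-y)(p-y)^H .
\]
Since $\|p+y\|^2+\|p-y\|^2=4$, the triangle inequality gives $\|\F(p\circ y)\|\le2\sqrt{1+\delta}$.
The same identity shows that $p\circ y$ has at most one eigenvalue of each sign.
Thus $p\circ y=s\,uu^H-t\,ww^H$ with $s,t\ge0$ and $u,w$ orthonormal, and
\[
\|\F(p\circ y)\|^2\ge(1-\delta)(s^2+t^2)-2\gamma st\ge(1-\delta-\gamma)(s^2+t^2).
\]
This is the lower bound, as $s^2+t^2=\|p\circ y\|_F^2$. \qed

\subsection{Proof of Lemma \ref{lem:plane}}\label{app:plane}

We work in the standard Bloch sphere coordinates of a plane.
Identify a two-dimensional subspace $V\subset\C^N$ with $\C^2$ through an orthonormal basis, and extend matrices on $V$ by zero on $V^\perp$.
For $n\in\mathbb R^3$, put
\[
\sigma(n)=\begin{pmatrix}n_3&n_1-\mathrm in_2\\ n_1+\mathrm in_2&-n_3\end{pmatrix},
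\qquad f(n)=\tfrac12\F(\sigma(n)),\qquad f_0=\tfrac12\F(I_V).
\]
For any orthonormal basis $e_1,e_2,e_3$ of $\mathbb R^3$, put
\[
q_k=\|f_0\|^2+\|f(e_k)\|^2,\qquad g_k=|\langle f_0,f(e_k)\rangle| .
\]
The matrices $\frac12(I_V\pm\sigma(e_k))$ are rank-1 orthogonal projections, so Condition \ref{con:R} gives
\begin{equation}\label{eq:q}
1-\delta\le q_k-2g_k\le q_k+2g_k\le1+\delta .
\end{equation}

We now use the fact that each measurement has rank one.
The matrices $I_V,\sigma(e_1),\sigma(e_2),\sigma(e_3)$, divided by $\sqrt2$, form an orthonormal basis of $\C^{2\times2}$.
For $a,b\in V$, Parseval's identity for $ab^H$ reads
\[
|a^Hb|^2+\sum_{k=1}^3|a^H\sigma(e_k)b|^2=2\|a\|^2\|b\|^2\ge2|a^Hb|^2 .
\]
Apply this to the projections of $a_m,b_m$ onto $V$ and sum over $m$.
The result is $\|f_0\|^2\le\sum_k\|f(e_k)\|^2$, that is,
\begin{equation}\label{eq:f0}
4\|f_0\|^2\le q_1+q_2+q_3 .
\end{equation}

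\subsubsection{Orthogonal Pairs}

Take $(u,w)$ as the basis of $V$, and take the standard basis of $\mathbb R^3$.
Then $\F(uu^H)=f_0+f(e_3)$ and $\F(ww^H)=f_0-f(e_3)$. By \eqref{eq:f0} and \eqref{eq:q},
\[
\langle\F(uu^H),\F(ww^H)\rangle=2\|f_0\|^2-q_3\le\tfrac12(q_1+q_2-q_3)\le\tfrac12(1+3\delta),
\]
which is (i).

\subsubsection{The Leading Eigenvector}

After adjusting the phase of $v$, write $x=v\cos\theta+v'\sin\theta$ with $v,v'$ orthonormal, and take $(v,v')$ as the basis of $V$.
Then $xx^H=\frac12(I_V+\sigma(n))$ with $n=(\sin2\theta,0,\cos2\theta)$.
The compression of $\hat X$ to $V$ is $\mathrm{diag}(\lambda,\lambda')$ with $\lambda'\le\lambda$.

Let $t\in\mathbb R^3$ be a unit vector with $\tau=n\cdot t\ge0$.
Since $n+t$ is orthogonal to $n-t$, we can choose $e_1,e_2,e_3$ so that
\[
n=\xi e_1+\zeta e_2,\qquad t=\xi e_1-\zeta e_2,\qquad
\xi=\sqrt{\tfrac{1+\tau}2},\quad\zeta=\sqrt{\tfrac{1-\tau}2}.
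\]
Note that $\xi\le\xi^2+\frac12=\frac{2+\tau}2$ and $\zeta\le\zeta^2+\frac12=\frac{2-\tau}2$.
Using \eqref{eq:G}, then \eqref{eq:f0} with these two bounds, and finally \eqref{eq:q}, we obtain
\begin{align*}
\tfrac12(\lambda-\lambda')\,t_3=\tfrac12\tr(\hat X\sigma(t))
&=\langle f_0+f(n),f(t)\rangle\\
&\ge-\xi g_1-\zeta g_2+\xi^2q_1-\zeta^2q_2-\tau\|f_0\|^2\\
&\ge\tfrac{2+\tau}4(q_1-2g_1)-\tfrac{2-\tau}4(q_2+2g_2)-\tfrac\tau4q_3\\
&\ge\tfrac14(1-\delta)\tau-\delta .
\end{align*}
The choice $t=n$ gives $\frac12(\lambda-\lambda')\cos2\theta\ge\frac14(1-5\delta)>0$, so $\cos2\theta>0$.
The choice $t=(1,0,0)$ gives $0\ge\frac14(1-\delta)\sin2\theta-\delta$, so $\sin2\theta\le4\kappa$. This is (ii). \qed

\end{document}
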